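# On the Limits of Risk Annealing in Policy Gradient for Markov Coherent Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient (PG) can stall at a suboptimal policy when it is applied to a Markov coherent risk (MCR). A natural remedy is to train for a while on another criterion, such as the expected cost, a milder level of conditional value-at-risk (CVaR), or an optimistic objective. Existing counterexamples fix one criterion. They leave open (i) whether some schedule of criteria always leads PG to a good policy, and (ii) what further freedom suffices if none does. We answer (i) negatively for every law-invariant coherent target other than an expectile or the worst case. For each large horizon $H$, we construct one Markov decision process in which all law-invariant convex risk measures and all risk-seeking ones share the same trap. From the uniform policy, exact PG keeps a target risk of $H-o(H)$, although the optimum is $o(H)$ and no policy exceeds $H$. This holds even if the criteria, step sizes, starting distributions and shortened horizons are chosen with full knowledge of the model. Regarding (ii), we show that for CVaR it suffices to let the actor use its own risk level in each state while the critic keeps the target level.

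## 1 Introduction

The Markov coherent risk evaluates a policy by applying a coherent risk functional at every transition (Ruszczyński, 2010). It satisfies a Bellman equation and has a policy gradient theorem (Tamar et al., 2015), which makes it a convenient objective for risk-averse reinforcement learning. However, it lacks the global optimality guarantees that PG has for the expected cost (Agarwal et al., 2021). Huang et al. (2021) showed that the MCR has suboptimal stationary points, and bounded their suboptimality by residual terms that need not vanish during training.

Huang et al. close by asking whether exploration strategies, such as combining the expected value with the coherent risk, can mitigate this problem. There are reasons to expect so. Both of their counterexamples are solved by one phase of risk-neutral training. For the static CVaR, lowering the risk level gradually from $1$ to its target avoids plateaus and works well in practice (Greenberg et al., 2022). A lower bound for one criterion says little about such methods, since a trap for one criterion may be a slope for the next.

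In this paper, we show that no schedule of this kind improves the worst case, up to lower-order terms. We first give a five-state example that defeats every schedule of spectral risks, including all blends of the mean with CVaR (Section 5.1). We then prove our main result, Theorem 5.2. It applies to every law-invariant coherent target except the expectiles and the worst case, and it allows training on all law-invariant convex or risk-seeking criteria. The suboptimality is a $1-o(1)$ fraction of the entire range of values (Section 5.3).

The construction makes the environment run statistical tests on the criterion used to evaluate it. A criterion that is detectably too mild sees no danger in the bad action. One that is detectably too severe sees a disaster in the good action. We show that every remaining criterion inherits the target's own local minimum.

Finally, we identify a relaxation that removes the obstacle. If the actor and the critic may use different CVaR levels, natural PG converges linearly to the global optimum (Section 6).

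## 2 Related Work

The closest work is Huang et al. (2021), whose model we adopt. Their lower bound concerns one CVaR objective in a two-armed bandit. Greenberg et al. (2022) analyze plateaus of the static CVaR and propose a heuristic schedule of risk levels, leaving adaptive schedules to future work. Luo et al. (2024) address the same difficulty by mixing a risk-neutral policy into the parameterization. Kitamura et al. (2026) exhibit suboptimal strict local minima for a fixed robust objective. To our knowledge, no earlier lower bound allows the risk criterion to change during training. Our results concern nested risk and make no claim about the static CVaR.

Another line of work obtains global convergence by changing the objective so that the randomness of the policy is averaged outside the risk functional (Yu and Ying, 2023; Zhang et al., 2024; Luo and Delage, 2026). Our lower bound shows that a change of criterion alone cannot replace such a structural change. Our positive result uses the known view of large-step PG as approximate policy iteration (Bhandari and Russo, 2021; Xiao, 2022).

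Two of our tools have earlier sources. The dual formula for the nested risk of a function of independent samples, and the laws of large numbers that follow from it, are developed by Lacker (2020). We use elementary finite-sample versions. Expectiles are known to be characterized among coherent risks by their behavior under mixtures (Weber, 2006; Ziegel, 2016; Delbaen et al., 2016). Our auxiliary Lemma A.2 is a one-sided variant. It borrows from Delbaen et al. the device of mixing with a point mass and comparing in convex order. Aversion to such mixtures is related to the preference for one-shot resolution of uncertainty studied by Dillenberger (2010).

## 3 Preliminaries

We work with bounded random losses on a standard atomless probability space. A *criterion* is a real-valued functional $\rho$ with $\rho(0)=0$ and the following properties:

1. Law invariance: $\rho(Z)$ depends only on the law $F=\mathcal L(Z)$, so we may write $\rho(F)$.
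2. Monotonicity: $\rho(Z)\le\rho(Z')$ if $Z\le Z'$.
3. Translation equivariance: $\rho(Z+a)=\rho(Z)+a$ for $a\in\mathbb R$.

A criterion is *coherent* if it is convex and positively homogeneous. It is *risk-seeking* if $\rho(Z)\le\mathbb E Z$ for all $Z$. We write $\mathcal R$ for the class of criteria that are convex or risk-seeking. It contains all law-invariant coherent risks, all concave criteria, and the entropic risks of either sign.

For $z\in\mathbb R^m$, the symbols $\rho(z)$, $\mathcal L(z)$ and $\bar z$ denote the risk, law and mean of $z_I$, where $I$ is uniform on $[m]=\{1,\dots,m\}$. We write $\le_{\rm st}$ for first-order stochastic dominance and $\delta_y$ for a point mass. We use four standard facts.

**(F1)** Every criterion is $1$-Lipschitz in the supremum norm and is monotone for $\le_{\rm st}$.

**(F2)** If $\rho$ is convex and $\mathbb E(Z-q)_+\le\mathbb E(Z'-q)_+$ for all $q\in\mathbb R$, then $\rho(Z)\le\rho(Z')$. In particular, $\mathbb EZ\le\rho(\mathbb E[Z\mid\mathcal G])\le\rho(Z)$ for every $\sigma$-algebra $\mathcal G$. See Föllmer and Schied (2011, Section 4.5). The continuity assumed there is automatic by Jouini et al. (2006).

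**(F3)** For $\lambda>0$, the rescaling $\rho^{[\lambda]}(Z)=\rho(\lambda Z)/\lambda$ is a criterion. It is convex or risk-seeking whenever $\rho$ is. If $\rho$ is convex, then $\rho^{[\lambda]}(Z)$ is nondecreasing in $\lambda$.

**(F4)** If $\rho$ is convex, then on $\mathbb R^m$,
$$\rho(z)=\max_{q\in\Delta([m])}\{q\cdot z-\mathrm{pen}(q)\},\qquad \mathrm{pen}(q)=\sup_{z}\{q\cdot z-\rho(z)\}\ge0 .$$
If $\rho$ is coherent, the penalty is zero on a set $\mathcal U$, the *risk envelope*, and infinite elsewhere.

**Spectral risks and CVaR.** Let $g:[0,1]\to[0,1]$ be continuous, nondecreasing and concave, with $g(0)=0$ and $g(1)=1$. The associated spectral risk of $Z\ge0$ is $\int_0^\infty g(\mathbb P(Z>z))\,dz$. The choice $g(p)=\min\{p/\alpha,1\}$ gives
$$\mathrm{CVaR}_\alpha(Z)=\min_\lambda\{\lambda+\alpha^{-1}\mathbb E(Z-\lambda)_+\},\tag{1}$$
where every $(1-\alpha)$-quantile is a minimizer (Rockafellar and Uryasev, 2002).

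**Expectiles.** For $1\le\kappa<\infty$, the expectile $e_\kappa(Z)$ is the unique solution $v$ of $\kappa\,\mathbb E(Z-v)_+=\mathbb E(v-Z)_+$. Thus $e_1$ is the mean. We put $e_\infty=\operatorname{ess\,sup}$. The value of $e_\kappa$ on a Bernoulli$(p)$ loss is $\kappa p/(\kappa p+1-p)$. Comparing with this formula shows that $\mathrm{CVaR}_\alpha$ for $0<\alpha<1$, its nontrivial blends with the mean, and the nontrivial mean upper semideviations are not expectiles.

## 4 Problem Setting

A finite Markov decision process (MDP) is a tuple $(\mathcal S,\mathcal A,C,P,\gamma,s_0)$ with state costs $C(s)\in[0,1]$. Its horizon is $H=1/(1-\gamma)$. A stationary policy $\pi$ induces the kernel $P_\pi(s'|s)=\sum_a\pi(a|s)P(s'|s,a)$.

### 4.1 Value Function

For a criterion $\rho$, the value $V^{\rho,\gamma}_\pi\in[0,H]^{\mathcal S}$ is the fixed point of
$$(\mathcal T_\pi V)(s)=C(s)+\gamma\,\rho\big(V(s')\big),\qquad s'\sim P_\pi(\cdot|s).$$
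For coherent $\rho$, this is the MCR of Huang et al. (2021). The operator is a monotone contraction, so
$$\mathcal T_\pi V\ge V\ \Longrightarrow\ V^{\rho,\gamma}_\pi\ge\mathcal T_\pi V\ge V,\tag{2}$$
and the same holds with all inequalities reversed. The learner's goal is to minimize $V_\pi^{\rho_*,\gamma}(s_0)$ for a given coherent *target* $\rho_*$.

### 4.2 Risk Curricula

**Definition 1 (Risk curriculum).** A risk curriculum is a sequence of training objectives, each a finite sum
$$J_k(\pi)=\sum_j c_{kj}\,V_\pi^{\rho_{kj},\gamma_{kj}}(s_{kj}),\qquad c_{kj}\ge0,\quad\rho_{kj}\in\mathcal R,\quad 0<\gamma_{kj}\le\gamma .$$
All of these choices may depend on the MDP and on the past iterates.

The definition covers annealing of the CVaR level, blending with the mean inside or outside the recursion, and optimistic phases. It also covers annealing of the discount factor and arbitrary starting distributions.

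We consider exact gradients and arbitrary step sizes $\eta_k\ge0$. The updates are gradient descent with a tabular softmax policy, or the mirror step
$$\pi_{k+1}\in\operatorname*{arg\,min}_\pi\ \big\{\eta_k\langle\nabla J_k(\pi_k),\pi\rangle+D_k(\pi,\pi_k)\big\}.\tag{3}$$
Here $D_k\ge0$ vanishes exactly when its arguments agree. Projected gradient descent and natural PG are instances of (3).

**Notation.** In our lower bounds, $P_\pi$ depends on $\pi$ only through the probability $\theta$ of one action at $s_0$. We then write $V_\theta$ and $\mathcal T_\theta$. Where $J_k$ is not differentiable in $\theta$, the learner may use any Clarke subgradient.

## 5 Global Optimality

### 5.1 Motivating Example

Let $\gamma\ge0.9$ and $p=5(1-\gamma)/\gamma$. Consider five states $s_0,s_1,s_2,s_+,s_-$, of which the last two are absorbing. The state $s_-$ has cost $0$, and all others have cost $1$. The only decision is made at $s_0$.

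| From | To |
|---|---|
| $s_0$, first action (probability $1-\theta$) | $s_1$ |
| $s_0$, second action (probability $\theta$) | $s_+$ with probability $p$, otherwise $s_2$ |
| $s_1$ | $s_1$ with probability $1/4$, otherwise $s_-$ |
| $s_2$ | $s_+$ with probability $p$, otherwise $s_-$ |

**Proposition 5.1.** *For every spectral risk, $V_\theta(s_0)$ is nondecreasing on $[0,0.55]$. For $\mathrm{CVaR}_{1/4}$, it equals $H$ on this interval, while $V_1(s_0)\le42$.*

A mild criterion expects to leave $s_1$ quickly, so it prefers the first action. A criterion severe enough to fear $s_1$ puts almost no weight on favorable outcomes, so it cannot see the benefit of the second action. The proof in Appendix A.1 shows that no spectral risk lies between these two regimes.

### 5.2 A Trap Common to All Criteria

The example relies on the fact that CVaR ignores favorable outcomes, and it covers only spectral curricula. Our main result removes both restrictions.

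**Theorem 5.2.** *Let $\rho_*$ be a coherent criterion different from every $e_\kappa$, $1\le\kappa\le\infty$. There are constants $c,\theta_0>0$ and $\gamma_0<1$, depending only on $\rho_*$, with the following property. For every $\gamma\in[\gamma_0,1)$ and every $|\mathcal A|\ge2$, there is an MDP with at most $H$ states whose transitions depend only on the probability $\theta$ of one action at $s_0$, such that:*

*(i) For every $\rho\in\mathcal R$, every $\gamma'\in(0,\gamma]$ and every state $s$, the function $\theta\mapsto V_\theta^{\rho,\gamma'}(s)$ is nondecreasing on $[0,\theta_0]$.*

*(ii) For every $\theta\in[0,\theta_0]$,*
$$V_\theta^{\rho_*,\gamma}(s_0)\ge H-3H^{1-c},\qquad\text{whereas}\qquad V_1^{\rho_*,\gamma}(s_0)\le2H^{1-c}.$$

The construction needs a local obstruction for the target that can be recognized from finitely many risk values. The next lemma supplies one that needs only two.

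**Lemma 5.3 (Witness).** *Let $\rho_*$ be as in Theorem 5.2. There are an integer $m$, vectors $x,u\in[0,1]^m$ with $x_m=1$, and numbers $p\in(0,1)$ and $\tau>0$ such that, with $r=\rho_*(x)$ and $w=2x-u$:*

- *(W1) $\mathcal L(u)\le_{\rm st}(1-p)\mathcal L(x)+p\,\delta_{r-2\tau}$;*
- *(W2) $\rho_*(w)\le r-5\tau$ and $\bar x\le r-3\tau$;*
- *(W3) $g_*:=\rho_*(\mathbf 1\{x\ge r-2\tau\})<1$.*

The vector $x$ is the midpoint of $w$ and $u$. Hence any convex criterion that ranks $w$ below $x$ must rank $u$ above $x$. By (W1), such a criterion dislikes mixing the sure loss $r-2\tau$ into the lottery $x$. The MDP therefore only has to test the risks of $x$ and $w$.

**Construction.** Put $\varepsilon=H^{-c}$ and $\sigma=\varepsilon^2$, and define
$$\psi(z)=\min\{1-2\varepsilon,\ (z-r+\tau)_+/\tau\}.$$
At $s_0$, one action is called *wait* and has probability $\theta$. All other actions are copies of *stop*. On its first transition, stop draws a uniform symbol $i\in[m]$, while wait moves deterministically.

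After either action, the process draws three blocks of independent uniform symbols from $[m]$, one symbol per step. The block lengths $N_1,N_2,N_3$ and the constant $c$ are fixed in Appendix A.4. Let $X_j$ and $W_j$ be the averages of $x$ and $w$ over the symbols of block $j$. The state records the outcome of the first transition and the histogram of each block. At step $L=1+N_1+N_2+N_3$, the process arrives at the following state.

| Action | Condition | State at step $L$ |
|---|---|---|
| stop, symbol $i$ | always | absorbing, with cost $\psi(X_1)+\sigma x_i\mathbf 1\{X_2\ge r-2\tau\}$ |
| wait | $W_2\ge r-4\tau$ | absorbing, with cost $1$ |
| wait | $W_2<r-4\tau$ and $X_3<r-2\tau$ | absorbing, with cost $\varepsilon$ |
| wait | otherwise | $s_0$ |

Every non-absorbing state has cost $1$.

*Proof Sketch.* Under the target, $X_1$ is close to $r$, so stopping leads to a cost near $1$. The test on $W_2$ almost never fires, so a policy that always waits eventually reaches the cost $\varepsilon$. This gives (ii).

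For (i), consider a training criterion. If it is risk-seeking, or if it values $x$ too low, then every outcome of stopping looks cheaper than waiting. If it values $w$ too high, then the test on $W_2$ fires, and waiting looks worse than every outcome of stopping. A discount factor that is too small has the same effect.

Any other criterion ranks $w$ below $x$. It also regards an exit at cost $\varepsilon$ within one round as very unlikely, so waiting acts as a sure loss that is at best slightly below the current value. By the witness, mixing in this loss cannot help. The complete proof is in Appendices A.2–A.4. ∎

**Remark 5.4.** The assumption on the target is necessary. The inequality $e_\kappa(F)<v$ is equivalent to $\int[\kappa(z-v)_+-(v-z)_+]\,dF<0$, and this integral is linear in $F$. Suppose $V_1(s_0)<V_0(s_0)$ under $e_\kappa$ with $\kappa<\infty$. By (2), $\mathcal T_1V_0<V_0$ at $s_0$. Linearity gives the same for every $\theta>0$, and then (2) contradicts (i). Thus (i) forces $V_1(s_0)\ge V_0(s_0)$ for all finite $\kappa$, and for $\kappa=\infty$ by taking limits.

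### 5.3 Consequences for Convergence

**Corollary 5.5.** *In the MDP of Theorem 5.2, run either update of Section 4.2 with any risk curriculum and any step sizes. If the initial policy has $\theta<\theta_0$, then*
$$\inf_{k\ge0}V^{\rho_*,\gamma}_{\pi_k}(s_0)-\inf_\pi V_\pi^{\rho_*,\gamma}(s_0)\ \ge\ H-5H^{1-c}.$$
*The uniform policy qualifies when $|\mathcal A|>1/\theta_0$. A policy drawn uniformly from the simplex qualifies with probability $1-(1-\theta_0)^{|\mathcal A|-1}$.*

The proof is in Appendix A.5. Every policy has suboptimality at most $H$, so the bound is tight, including its leading constant. Consider any guarantee of the form given by Huang et al. (2021), with a term that vanishes during training plus a residual. On this MDP the residual must be $(1-o(1))H$, whichever curriculum is used. Uniform random restarts need a number of trials exponential in $|\mathcal A|$.

## 6 Separate Risk Levels for the Actor and the Critic

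A curriculum uses the same criterion to evaluate the future and to compare the present actions. Our tests exploit this link. For CVaR, breaking the link is enough to restore global convergence.

Let $V_k$ be the value of $\pi_k$ under the target $\mathrm{CVaR}_\alpha$, and let $V_*$ be the optimal value. Given a level $\alpha_{k,s}$, let $h_k(s,\cdot)$ be the gradient at $\pi_k(\cdot|s)$ of
$$\pi(\cdot|s)\mapsto\mathrm{CVaR}_{\alpha_{k,s}}\big(V_k(s')\big),\qquad s'\sim P_\pi(\cdot|s),$$
with $V_k$ held fixed. The actor performs the natural PG update
$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp(-\eta_kh_k(s,a)).\tag{4}$$

**Proposition 6.1.** *For every finite MDP, every $\alpha\in(0,1)$ and every initial policy with full support, there are levels $\alpha_{k,s}$ and step sizes $\eta_k$ for which (4) satisfies $\|V_k-V_*\|_\infty\le2H\gamma^k$.*

Appendix B gives the levels explicitly. In a bandit problem, the values after the decision do not depend on the criterion, so (4) is an ordinary risk curriculum. Thus some curriculum solves every CVaR bandit, and our lower bounds for CVaR could not have been proved with bandit examples.

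## 7 Discussion

We showed that changing the risk criterion during training gives essentially no worst-case protection against the local minima of the MCR. One MDP traps all convex and risk-seeking criteria at once, at a policy that is nearly the worst possible for the target.

The result is a lower bound for exact gradient methods. The MDPs themselves are easy to solve by comparing two deterministic policies, and sufficiently large injected noise can leave the trap. The general theorem also uses copies of the stop action to place the uniform policy inside the trap, although two actions suffice in Proposition 5.1.

Two questions remain. We do not know whether the term $H^{1-c}$ can be reduced to a constant for every target, as it is in Proposition 5.1 for spectral curricula. We also do not cover training criteria that are neither convex nor risk-seeking, such as quantiles.

## References

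- A. Agarwal, S. Kakade, J. Lee, G. Mahajan (2021). On the theory of policy gradient methods. *JMLR* 22(98).
- J. Bhandari, D. Russo (2021). On the linear convergence of policy gradient methods for finite MDPs. *AISTATS*.
- F. Delbaen, F. Bellini, V. Bignozzi, J. Ziegel (2016). Risk measures with the CxLS property. *Finance and Stochastics* 20. arXiv:1411.0426.
- D. Dillenberger (2010). Preferences for one-shot resolution of uncertainty and Allais-type behavior. *Econometrica* 78.
- H. Föllmer, A. Schied (2011). *Stochastic Finance*, 3rd edition. De Gruyter.
- I. Greenberg, Y. Chow, M. Ghavamzadeh, S. Mannor (2022). Efficient risk-averse reinforcement learning. *NeurIPS*. arXiv:2205.05138.
- A. Huang, L. Leqi, Z. Lipton, K. Azizzadenesheli (2021). On the convergence and optimality of policy gradient for Markov coherent risk. arXiv:2103.02827.
- E. Jouini, W. Schachermayer, N. Touzi (2006). Law invariant risk measures have the Fatou property. *Advances in Mathematical Economics* 9.
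- T. Kitamura, A. Ghosh, A. Ayoub, T. Chu, C. Szepesvári (2026). Revisiting subgradient dominance in robust MDPs. arXiv:2604.21177.
- D. Lacker (2020). A non-exponential extension of Sanov's theorem via convex duality. *Advances in Applied Probability* 52. arXiv:1609.04744.
- Y. Luo, E. Delage (2026). Actor-critic algorithm for dynamic expectile and CVaR. arXiv:2605.07857.
- Y. Luo, Y. Pan, H. Wang, P. Torr, P. Poupart (2024). A simple mixture policy parameterization for improving sample efficiency of CVaR optimization. arXiv:2403.11062.
- R. T. Rockafellar, S. Uryasev (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26.
- A. Ruszczyński (2010). Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming* 125.
- A. Tamar, Y. Chow, M. Ghavamzadeh, S. Mannor (2015). Policy gradient for coherent risk measures. *NeurIPS*. arXiv:1502.03919.
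- S. Weber (2006). Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance* 16.
- L. Xiao (2022). On the convergence rates of policy gradient methods. *JMLR* 23.
- X. Yu, L. Ying (2023). On the global convergence of risk-averse natural policy gradient methods with expected conditional risk measures. arXiv:2301.10932.
- R. Zhang, Y. Hu, N. Li (2024). Soft robust MDPs and risk-sensitive MDPs. *ICLR*. arXiv:2306.11626.
- J. Ziegel (2016). Coherence and elicitability. *Mathematical Finance* 26. arXiv:1303.1690.

# Appendix

## A Proofs for Section 5

### A.1 Proof of Proposition 5.1

Fix a distortion $g$. The normalized values of $s_+$ and $s_-$ are $1$ and $0$. Those of $s_1$ and $s_2$ are
$$A=\frac{V(s_1)}H=\frac{1-\gamma}{1-\gamma g(1/4)},\qquad B=\frac{V(s_2)}H=1-\gamma+\gamma g(p)\ge g(p).$$
If $A\le B$, monotonicity follows from (F1). Otherwise, the normalized one-step risk at $s_0$ is
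$$f(\theta)=B+(A-B)\,g\big(1-\theta(1-p)\big)+(1-A)\,g(\theta p).$$
By concavity, the slopes of $g$ on $[0,p]$ are at least $1-g(p)\ge1-B$. Its slopes on $[0.45,1]$ are at most $5(1-g(1/4))=p(1-A)/A$. Hence the slopes of $f$ on $[0,0.55]$ are at least
$$p(1-A)(1-B)-(A-B)\frac{p(1-A)}A=p(1-A)\Big(\frac BA-B\Big)\ge0 .$$

For $\mathrm{CVaR}_{1/4}$ we have $A=1$ and $g(0.45)=1$. Thus $f=1$ and $V_\theta(s_0)=H$ on this interval. Finally, $g(p)\le4p$ and $4\gamma pH=20$. This gives $V(s_2)\le21$ and $V_1(s_0)\le1+20+21=42$. ∎

### A.2 Proof of Lemma 5.3

We first establish a continuity bound that is uniform over all convex criteria.

**Lemma A.1.** *Let $\rho$ be a convex criterion. Let $F$ and $G$ be laws on $[a,b]$ with $F(\{b\})\ge p>0$. For $t\in[0,1]$,*
$$-t(b-a)\le\rho\big((1-t)F+tG\big)-\rho(F)\le t(b-a)/p .$$

*Proof.* Let $Z\sim F$. Obtain $Z'$ by replacing $Z$ with an independent draw from $G$ on an independent event of probability $t$. Then $\mathbb E[Z'\mid Z]\ge Z-t(b-a)$, and (F2) gives the lower bound.

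For the upper bound, we may take $G=\delta_b$ by (F1). Then $Z=Z'$ on $\{Z'<b\}$, and $\mathbb E[b-Z\mid Z'=b]\le t(b-a)/p$. Thus $\mathbb E[Z\mid Z']\ge Z'-t(b-a)/p$, and (F2) applies again. ∎

**Lemma A.2.** *Let $\rho_*$ be as in Theorem 5.2. There are a finitely supported law $F$, a number $y_0$ and $p_0\in(0,1)$ such that*
$$y_0<\rho_*(F)<\rho_*\big((1-p_0)F+p_0\delta_{y_0}\big).$$

*Proof.* Suppose not. Let $X$ take finitely many values and satisfy $\rho_*(X)\le0$. Apply the negated statement to $X-\rho_*(X)\ge X$ and let $y_0\uparrow0$. By (F1) and homogeneity, every variable
$$Z_p\sim p\,\mathcal L(X/p)+(1-p)\delta_0,\qquad 0<p<1,$$
satisfies $\rho_*(Z_p)\le0$.

Let $\kappa$ be the infimum of $\mathbb EX_-/\mathbb EX_+$ over all such $X$ with $\mathbb EX_+>0$. If there is no such $X$, then $\rho_*=e_\infty$, which is excluded. Hence $\kappa<\infty$, and $\kappa\ge1$ by (F2).

Let $Y$ take finitely many values and satisfy $\mathbb EY_->\kappa\,\mathbb EY_+>0$. After scaling, we can choose $X$ as above with $\mathbb EX_+=\mathbb EY_+$ and $\mathbb EX_-\le\mathbb EY_-$. Let $p$ be the smallest mass of an atom of $Y$. Then
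$$\begin{aligned}
\mathbb E(Z_p-q)_+&\ge\mathbb EY_+-pq\ge\mathbb E(Y-q)_+ &&\text{if }0\le q\le\max Y,\\
\mathbb E(Z_p-q)_+&\ge\mathbb EY_++(1-p)|q|\ge\mathbb E(Y-q)_+ &&\text{if }\min Y\le q\le0,\\
\mathbb E(Z_p-q)_+&\ge\mathbb EX-q\ge\mathbb E(Y-q)_+ &&\text{if }q<\min Y .
\end{aligned}$$
The comparison is trivial for $q>\max Y$. By (F2), $\rho_*(Y)\le0$.

It follows that $e_\kappa(Y)<0$ implies $\rho_*(Y)\le0$, the case $Y\le0$ being immediate. By the definition of $\kappa$, the inequality $\rho_*(Y)\le0$ implies $e_\kappa(Y)\le0$. Translation equivariance now gives $\rho_*=e_\kappa$ on finitely valued variables, and (F1) extends this to all bounded variables. This is a contradiction. ∎

*Proof of Lemma 5.3.* Take $F,y_0,p_0$ from Lemma A.2. By (F1), $y_0$ lies strictly between the smallest and largest atoms of $F$. After an affine change, these atoms are $0$ and $1$.

**Smoothing.** For small $\omega>0$, mix $F$ with the uniform law on $[0,1]$, giving the latter weight $\omega$. Then replace each atom by a continuous density on $[0,1]$ supported within distance $\omega$ of it. Call the result $F_0$. Spread $\delta_{y_0}$ in the same way into a law $G$. Put
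$$F_t=(1-t)F_0+tG,\qquad\phi(t)=\rho_*(F_t).$$
By Lemma A.1 and (F1), we can fix $\omega$ so that $y_1:=y_0+\omega<\phi(0)<\phi(p_0)$.

The density $f_t(z)$ of $F_t$ is continuous and positive on $[0,p_0]\times[0,1]$. Identifying laws with their distribution functions, the quantile function $Q_t$ satisfies
$$\partial_tQ_t(a)=\frac{(F_0-G)(Q_t(a))}{f_t(Q_t(a))}.$$
This expression is uniformly continuous in $(t,a)$. Hence $t\mapsto Q_t$ is continuously differentiable in the supremum norm. Regarding $Q_t$ as a random variable on $[0,1]$, we see that $\phi(t)=\rho_*(Q_t)$ is Lipschitz.

Beyond the last point of $[0,p_0]$ at which $\phi$ equals $\phi(0)$, there is therefore a point $t<p_0$ with $\phi'(t)>0$. At this point $\phi(t)>y_1$. Also $\phi(t)<1$, because $\phi\le1$ and $\phi'(t)>0$. Since $2Q_t-Q_{t+b}=Q_{t-b}+o(b)$ uniformly, we can fix a small $b>0$ with
$$\rho_*(2Q_t-Q_{t+b})<\phi(t).$$
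With $p=b/(1-t)$, we have $F_{t+b}=(1-p)F_t+pG$.

**Discretization.** Set $x_i=Q_t(i/m)$ and $u_i=Q_{t+b}((i-1)/m)$. Then $x_m=1$, and
$$\mathcal L(u)\le_{\rm st}F_{t+b}\le_{\rm st}(1-p)\mathcal L(x)+p\,\delta_{y_1}.$$
The corresponding step functions converge uniformly to $Q_t$ and $Q_{t+b}$. For large $m$, we therefore have $y_1<r<1$ and $\rho_*(w)<r$.

By (F2), $\bar x\le r$. If equality held, then $\bar u<r$, and so $\rho_*(w)\ge\bar w>r$. Hence $\bar x<r$.

The set $B=\{i:x_i\ge r\}$ is thus a nonempty proper subset of $[m]$. If $\rho_*(\mathbf 1_B)=1$, then (F2) and $x_m=1>r$ give
$$r\ge\rho_*\big(\mathbb E[x\mid\mathbf 1_B]\big)=\mathbb E[x\mid B]>r .$$
Hence $\rho_*(\mathbf 1_B)<1$. Properties (W1)–(W3) now hold for all sufficiently small $\tau$. ∎

We fix this witness from now on. Note that $w\in[-1,2]^m$, $w_m\ge1$, and $0<3\tau<r<1$. We set
$$\theta_0=\frac{\tau}{6m},\qquad\zeta(n)=\exp(-2n\tau^2/9).$$

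### A.3 Two Auxiliary Lemmas

The first lemma shows that a convex criterion which passes both tests inherits the target's local minimum.

**Lemma A.3.** *Let $\varrho$ be a convex criterion with $\varrho(x)\ge r-\tau$ and $\varrho(w)\le r-3\tau$. Let $\|x'-x\|_\infty\le\tau/4$ and $y\in\mathbb R$, and define*
$$R_t(z)=\varrho\big((1-t)\mathcal L(z)+t\delta_y\big).$$
*If $y\ge R_\theta(x')-\tau/4$ for some $\theta\in[0,\theta_0]$, then $t\mapsto R_t(x')$ is nondecreasing on $[0,\theta_0]$.*

*Proof.* By (F2) and $x'\le2$,
$$R_\theta(x')\ge\varrho\big((1-\theta)x'+\theta y\big)\ge r-\tfrac54\tau-2\theta+\theta y .$$
Thus $(1-\theta)y\ge r-2\tau>0$, and so $y\ge r-2\tau$. If $y\ge\max_ix'_i$, the conclusion follows from (F1). We may therefore assume $0<y<\max_i x_i'\le1+\tau/4$.

Put $u'=x'+u-x-\tau/2$ and $w'=2x'-u'$. Then
$$u'\le u-\tau/4,\qquad w+\tau/4\le w'\le w+3\tau/4 .$$
By (W1),
$$\mathcal L(u')\le_{\rm st}(1-p)\mathcal L(x')+p\,\delta_y.\tag{5}$$
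Moreover, $w'\in[-1,3]^m$ and $y\le\max_iw'_i$. For $t\le\theta_0$, Lemma A.1 gives
$$R_t(x')\ge r-\tfrac54\tau-2t\ \ge\ r-\tfrac94\tau+4mt\ge R_t(w').\tag{6}$$

Now let $\lambda\in[0,1]$ and $t'=t+(1-t)p\lambda$. By (5), the law $(1-t')\mathcal L(x')+t'\delta_y$ stochastically dominates
$$(1-t)\big[(1-\lambda)\mathcal L(x')+\lambda\mathcal L(u')\big]+t\delta_y .$$
Average over the choice between $x'$ and $u'$ using (F2). Since $R_t$ is convex on $\mathbb R^m$ and $x'$ is the midpoint of $w'$ and $u'$, we obtain
$$R_{t'}(x')\ge R_t\big(x'+\lambda(u'-x')\big)\ge R_t(x')+\lambda\big(R_t(x')-R_t(w')\big)\ge R_t(x'),$$
where the last step is (6). Finitely many such steps connect any two points of $[0,\theta_0]$. ∎

The second lemma describes the tests. Let $f$ be a function of $n$ independent uniform symbols $I_1,\dots,I_n$. Its *nested value* $\mathcal N(f)$ under criteria $\varrho_1,\dots,\varrho_n$ is obtained by applying $\varrho_n$ in the last symbol, then $\varrho_{n-1}$ in the preceding one, and so on. The nested value is monotone in $f$ and in each criterion, and it is translation equivariant.

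If all $\varrho_k$ equal one convex criterion, then (F4) and backward induction give
$$\mathcal N(f)=\max_{\mathbb Q}\ \mathbb E_{\mathbb Q}\Big[f-\sum_{k=1}^n\mathrm{pen}(q_k)\Big].\tag{7}$$
Here $\mathbb Q$ ranges over laws on $[m]^n$, and $q_k$ is its conditional law of $I_k$ given the earlier symbols.

**Lemma A.4.** *Let $\varrho$ be a convex criterion, $\lambda>0$ and $a\in\mathbb R$. For $z\in[-1,2]^m$, write $Z=\frac1n\sum_kz_{I_k}$.*

*(a) Suppose $\varrho_k\ge\varrho$ for all $k$ and $\varrho^{[\lambda]}(z)\ge a+\tau$. If $b\in[0,1]$ and $f\ge b\,\mathbf 1\{Z\ge a\}$, then $\mathcal N(f)\ge b-\zeta(n)-3n\lambda$.*

*(b) Suppose $z\in[0,1]^m$, $\varrho_k\le\varrho$ for all $k$, and $\varrho^{[\lambda]}(z)\le a$. Then $\mathcal N\big(\lambda n(Z-a)_+\big)\le\lambda\sqrt n$.*

*Proof.* In both parts we may assume that all $\varrho_k$ equal $\varrho$.

For (a), let $q$ attain the maximum in (F4) for the vector $\lambda z$. Then
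$$\lambda\,q\cdot z-\mathrm{pen}(q)=\varrho(\lambda z)\ge\lambda\max\{a+\tau,-1\}.$$
Hence $q\cdot z\ge a+\tau$ and $\mathrm{pen}(q)\le3\lambda$. Under $\mathbb Q=q^{\otimes n}$, Hoeffding's inequality gives $\mathbb Q(Z<a)\le\zeta(n)$. The claim follows from (7).

For (b), the definition of the penalty gives $\mathrm{pen}(q)\ge\lambda(q\cdot z-a)_+$ for every $q$. Under any $\mathbb Q$, the sum of martingale differences $M=\sum_k(z_{I_k}-q_k\cdot z)$ satisfies $\mathbb E_{\mathbb Q}|M|\le\sqrt n$. Since
$$n(Z-a)_+\le|M|+\sum_k(q_k\cdot z-a)_+,$$
the claim follows from (7). ∎

### A.4 Proof of Theorem 5.2

**Parameters.** Let $K=9\tau^{-2}\log\frac1{1-g_*}$ and $c=1/(K+6m+4)$. Recall that $\varepsilon=H^{-c}$ and $\sigma=\varepsilon^2$. Let $N_2$ and $N_3$ be the least integers with
$$\zeta(N_2)\le\frac1{2H},\qquad\zeta(N_3)\le\frac{\tau\sigma}8,$$
and put
$$N_1=\Big\lceil\frac{24N_2}{\tau^2\sigma}\Big\rceil,\qquad\sigma_0=\frac1{\tau N_1},\qquad\beta=(1-g_*)^{N_3}.$$
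These definitions give
$$3N_2\sigma_0\le\tau\sigma/8,\qquad\sigma_0\le\sigma/2,\qquad\sigma_0\sqrt{N_1}\le\varepsilon/4.\tag{8}$$
As $H\to\infty$, we have $N_2=O(\log H)$, $L=O(\varepsilon^{-2}\log H)$ and $\beta=\Omega(\varepsilon^K)$. The number of states is at most $1+(m+1)(L+1)^{3m}=o(H)$. We choose $\gamma_0$ so that, for all $\gamma\ge\gamma_0$, there are at most $H$ states and
$$\varepsilon\le\tfrac14,\qquad N_3\le N_2,\qquad\zeta(N_2)+3N_2\sigma\le\varepsilon,\qquad\frac{L+1}H\le\varepsilon\beta.\tag{9}$$

**Reduction to one step.** Fix $\rho\in\mathcal R$, $\gamma'\in(0,\gamma]$ and $\theta\in[0,1]$. Put $H'=1/(1-\gamma')$, $V=V_\theta^{\rho,\gamma'}$ and $v=V(s_0)/H'$. For a state reached $d$ steps into a round, define $U$ by
$$V=H'-(\gamma')^{L-d}H'(1-U).$$
At depth $L$, the number $U$ is the cost of the absorbing state, or $v$ if the process has returned to $s_0$. Every state at depth $d<L$ has cost $1$, so its Bellman equation becomes
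$$U(s)=\rho_{d+1}\big(U(s')\big),\qquad\text{where }\ \rho_k=\rho^{[(\gamma')^{L-k}H']}.$$

Let $\mathcal N_j$ denote the nested value over block $j$ under the corresponding criteria $\rho_k$. Define
$$\begin{aligned}
\ell&=\mathcal N_1\big(\psi(X_1)\big),\\
\Lambda_i&=\mathcal N_2\big(\sigma x_i\mathbf 1\{X_2\ge r-2\tau\}\big),\\
\Gamma&=\mathcal N_3\big(\varepsilon\mathbf 1\{X_3<r-2\tau\}+v\mathbf 1\{X_3\ge r-2\tau\}\big),\\
y&=\mathcal N_2\big(\Gamma\mathbf 1\{W_2<r-4\tau\}+\mathbf 1\{W_2\ge r-4\tau\}\big).
\end{aligned}$$
By translation equivariance, the value of $U$ at depth one is $b_i=\ell+\Lambda_i$ after stopping with symbol $i$, and it is $y$ after waiting. We have
$$0\le\Lambda_i\le\sigma x_i,\qquad b_i\le1-\varepsilon,\qquad y\ge\Gamma .$$
With $b$ and $y$ held fixed, put $\Phi(t)=\rho_1\big((1-t)\mathcal L(b)+t\delta_y\big)$. Then
$$v=1-(\gamma')^L\big(1-\Phi(\theta)\big)\ \ge\ \max\{\Phi(\theta),\,1/H\}.\tag{10}$$

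**Proof of (i).** Let $\theta\le\theta_0$. It suffices to show that $\Phi$ is nondecreasing on $[0,\theta_0]$. Indeed, this gives $\mathcal T_{\theta'}V\ge V$ for $\theta\le\theta'\le\theta_0$, and (2) then gives $V_{\theta'}\ge V_\theta$ at every state. By (F1), $\Phi$ is nondecreasing whenever
$$y\ge\max_ib_i.\tag{11}$$
We distinguish five cases. In the first four, we prove (11).

*Case 1: $\rho$ is risk-seeking.* Each $\rho_k$ is at most the mean. By (W2) and Hoeffding's inequality,
$$b_i\le\mathbb P(X_1>r-\tau)+\mathbb P(X_2\ge r-2\tau)\le2\zeta(N_2)\le1/H .$$
By (10), $y\ge\Gamma\ge\min\{\varepsilon,v\}\ge1/H$. Thus (11) holds.

From now on $\rho$ is convex. By (F3), $\rho_1\le\dots\le\rho_L$. Put $\hat\rho=\rho_{N_1+1}$. The criteria of block 1 are at most $\hat\rho$, and those of blocks 2 and 3 are at least $\hat\rho$.

*Case 2: $\hat\rho^{[\sigma_0]}(x)\le r-\tau$.* We have $\psi(z)\le\sigma_0N_1(z-r+\tau)_+$. Lemma A.4(b) and (8) give $\ell\le\varepsilon/4$, and hence $b_i\le\varepsilon/2$. Each $\rho_k$ is at least the mean, so
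$$y\ge\Gamma\ge\varepsilon\,\mathbb P(X_3<r-2\tau)\ge\varepsilon\big(1-\zeta(N_3)\big)\ge\varepsilon/2 .$$
Thus (11) holds.

In the remaining cases, $\hat\rho^{[\sigma_0]}(x)>r-\tau$. Apply Lemma A.4(a) to blocks 2 and 3, with $\varrho=\hat\rho$, $\lambda=\sigma_0$ and $z=x$. By (8), (9) and the choice of $N_3$,
$$\Lambda_i\ge\sigma x_i-\tau\sigma/4,\qquad y\ge\Gamma\ge v-\tau\sigma/4.\tag{12}$$

*Case 3: $(\gamma')^L<1/2$.* Suppose (11) fails. The numbers $b_i$ lie in an interval of length $\sigma$, so $\Phi(\theta)\ge y-\sigma$. By (10) and (12),
$$y\ge\frac{1+\Phi(\theta)}2-\frac\sigma4\ge\frac{1+y-\sigma}2-\frac\sigma4 .$$
Hence $y\ge1-2\sigma\ge1-\varepsilon\ge\max_ib_i$, a contradiction.

*Case 4: $\rho_1^{[\sigma]}(w)\ge r-3\tau$.* Apply Lemma A.4(a) to block 2, with $\varrho=\rho_1$, $\lambda=\sigma$ and $z=w$. By (9),
$$y\ge1-\zeta(N_2)-3N_2\sigma\ge1-\varepsilon .$$
Thus (11) holds.

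*Case 5: none of the above.* Put $\varrho=\rho_1^{[\sigma]}$, so that $\varrho(w)<r-3\tau$. This criterion is $\rho$ rescaled by
$$(\gamma')^{L-1}H'\sigma\ge H'\sigma/2\ge H'\sigma_0 .$$
The criterion $\hat\rho^{[\sigma_0]}$ is $\rho$ rescaled by at most $H'\sigma_0$. By (F3), $\varrho(x)\ge\hat\rho^{[\sigma_0]}(x)>r-\tau$.

Set $x'_i=\Lambda_i/\sigma$ and $y'=(y-\ell)/\sigma$. By (12), $\|x'-x\|_\infty\le\tau/4$. Define $R_t$ as in Lemma A.3, with the point mass at $y'$. Then
$$\Phi(t)=\ell+\sigma R_t(x').$$
By (10) and (12), $y'\ge R_\theta(x')-\tau/4$. Lemma A.3 shows that $\Phi$ is nondecreasing on $[0,\theta_0]$. This completes the proof of (i).

**Proof of (ii).** Take $\rho=\rho_*$ and $\gamma'=\gamma$. By homogeneity, every $\rho_k$ equals $\rho_*$. In (7), there is no penalty and the conditional laws range over the envelope $\mathcal U$.

First let $\theta=0$. Choose $q\in\mathcal U$ with $q\cdot x=r$. Since $\psi(z)\ge1-2\varepsilon-|z-r|/\tau$, the law $q^{\otimes N_1}$ in (7) gives
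$$v\ge\Phi(0)\ge\ell\ge1-2\varepsilon-\frac1{\tau\sqrt{N_1}}\ge1-3\varepsilon .$$
By (i), the same bound holds for all $\theta\le\theta_0$.

Now let $\theta=1$. We may assume $v>\varepsilon$. By (W3), every $q\in\mathcal U$ gives mass at least $1-g_*$ to the symbols with $x_i<r-2\tau$. Hence every admissible $\mathbb Q$ satisfies $\mathbb Q(X_3<r-2\tau)\ge\beta$, and
$$\Gamma\le v-\beta(v-\varepsilon).$$
By (W2), every $q\in\mathcal U$ has $q\cdot w\le r-5\tau$. The Azuma–Hoeffding inequality, for increments in intervals of length $3$, gives $\mathbb Q(W_2\ge r-4\tau)\le\zeta(N_2)$. Thus $y\le\Gamma+1/H$. Since $\Phi(1)=y$ and $1-\gamma^L\le L/H$, equations (10) and (9) give
$$v\le\frac LH+y\le v-\beta(v-\varepsilon)+\varepsilon\beta .$$
Therefore $v\le2\varepsilon$. Multiplying both bounds by $H$ proves (ii). ∎

### A.5 Proof of Corollary 5.5

By Theorem 5.2(i), each $J_k$ is a nondecreasing function of $\theta$ on $[0,\theta_0]$. While $\theta(\pi_k)<\theta_0$, its derivative or subgradient $a_k$ is therefore nonnegative.

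For the mirror step, comparing the minimizer in (3) with $\pi_k$ gives
$$\eta_ka_k\big(\theta(\pi_{k+1})-\theta(\pi_k)\big)\le-D_k(\pi_{k+1},\pi_k).$$
Hence either the policy is unchanged or $\theta$ decreases.

For a softmax policy, the partial derivative of $\theta$ is positive in the logit of wait and negative in every other logit at $s_0$. A descent step weakly lowers the first and weakly raises the others, so $\theta$ cannot increase.

By induction, all iterates have $\theta<\theta_0$, and Theorem 5.2(ii) gives the bound. The uniform policy has $\theta=1/|\mathcal A|$. For a uniform point of the simplex, $\mathbb P(\theta\ge\theta_0)=(1-\theta_0)^{|\mathcal A|-1}$. ∎

## B Proofs for Section 6

*Proof of Proposition 6.1.* Write
$$M_\lambda(s,a)=\sum_{s'}P(s'|s,a)\big(V_k(s')-\lambda\big)_+ .$$
By (1), the optimal Bellman operator $\mathcal T=\min_\pi\mathcal T_\pi$ satisfies
$$(\mathcal TV_k)(s)=C(s)+\gamma\min_{\lambda,a}\{\lambda+M_\lambda(s,a)/\alpha\}.$$
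Choose a minimizing $\lambda_s$ among the values of $V_k$ at the possible successors of $s$. The update (4) preserves full support, so $\lambda_s$ is an atom of $V_k(s')$ under $P_{\pi_k}(\cdot|s)$. Under that law, choose any level with
$$\mathbb P\big(V_k(s')>\lambda_s\big)<\alpha_{k,s}<\mathbb P\big(V_k(s')\ge\lambda_s\big).$$
Then $\lambda_s$ is the $(1-\alpha_{k,s})$-quantile for all policies near $\pi_k$. By (1), $h_k(s,a)=M_{\lambda_s}(s,a)/\alpha_{k,s}$, up to a constant that does not depend on $a$.

The update (4) minimizes $\eta_k\langle\pi(\cdot|s),h_k(s,\cdot)\rangle+\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_k(\cdot|s)\big)$. Comparing with a point mass gives
$$\langle\pi_{k+1}(\cdot|s),h_k(s,\cdot)\rangle\le\min_ah_k(s,a)+\frac{B_k}{\eta_k},\qquad B_k=\log\frac1{\min_{s,a}\pi_k(a|s)} .$$
Put $\epsilon_k=(\gamma/2)^{k+1}$ and take $\eta_k>B_k/(\alpha\epsilon_k)$. Using $\lambda_s$ in (1), we obtain
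$$\mathcal T_{\pi_{k+1}}V_k\le\mathcal TV_k+\epsilon_k\le V_k+\epsilon_k .$$
Iterating $\mathcal T_{\pi_{k+1}}$ gives $V_{k+1}\le V_k+H\epsilon_k$. Applying it once more gives $V_{k+1}\le\mathcal TV_k+H\epsilon_k$. Since $V_{k+1}\ge V_*$,
$$\|V_{k+1}-V_*\|_\infty\le\gamma\|V_k-V_*\|_\infty+H\epsilon_k .$$
Unrolling this recursion yields $\|V_k-V_*\|_\infty\le\gamma^kH\big(1+\sum_{j\ge1}2^{-j}\big)=2H\gamma^k$. ∎
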